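# Characterizing the Learnable Lattice Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic lattice automaton maps a word to the meet of the lattice values seen along its run. Over a fully-ordered lattice, a minimal such automaton can be learned in polynomial time from value and equivalence queries. We determine what happens over all other lattices. First, deterministic lattice automata are polynomially learnable, with such automata as hypotheses, if and only if the lattice has finite *breadth*. Otherwise, learning an $n$-state target takes $2^{\Omega(n^{1/5})}$ queries or hypothesis states. This bound is unconditional. A superpolynomial bound holds already for the subsets of an $n$-element set, where non-deterministic hypotheses make learning easy. Second, for every finite lattice, the best ratio to the minimal number of states that a polynomial-time learner or minimizer can guarantee is exactly the *width* of the lattice, unless P = NP. In particular, minimization is NP-complete over every fixed finite lattice that is not fully ordered, even on two letters.

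## 1 Introduction

In verification, the answer to a question about an execution is often more than one bit. It may be the set of viewpoints that allow the execution, or a constraint on the parameters under which it is feasible. Such answers form a lattice, and *lattice automata* [13] compute them. In the deterministic version (LDFA), transitions and states carry lattice values, and a word receives the meet of the values on its run.

Angluin's algorithm $\mathbf{L}^*$ [1] infers a DFA by querying a black box, and it is natural to ask for the same for LDFAs. Fisman and Saadon [7] gave an algorithm that learns a minimal LDFA when the lattice is fully ordered. They built on the work of Halamish and Kupferman [8], who showed that minimization is polynomial in that case, and NP-complete when an arbitrary lattice is part of the input. From this hardness, [7] infers that general LDFAs are not polynomially learnable unless P = NP.

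That inference concerns only learners that must return a *minimal* automaton, and it says nothing about any particular lattice. Two questions remain. Over which lattices can LDFAs be learned at all? And how small can the learned automaton be? We answer each by a classical invariant of the lattice.

The first invariant is the *breadth*, the largest number of elements that can be needed to express a meet. We show that LDFAs are polynomially learnable exactly when the breadth is finite, and that the cost is exponential otherwise (Thm.14). The lower bound holds for randomized learners of unlimited computational power. It also holds for the boxes, polyhedra and affine subspaces of dimension $n$, where $n$ is the size of the target (Thm.13). For the subsets of a $k$-element set, the cost becomes superpolynomial in $n$ as soon as $k$ grows faster than $\log n$ (Thm.16).

The second invariant is the *width* $w$, the largest size of an antichain. We give a polynomial learner whose output has at most $w$ times the minimal number of states (Thm.9). For $w=1$ this is the guarantee of [7]. We then show that for every finite lattice with $w\ge2$, achieving a factor $w-\varepsilon$ is NP-hard (Thm.18). In both results the algorithm is elementary, and the work lies in the lower bound.

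LDFAs are transducers with outputs in the monoid $(\mathcal L,\wedge)$. For finite monoids these are covered by the framework of [15], whose cost depends on the size of the monoid. Aristote [3] learns transducers over monoids that guarantee a unique minimal transducer, a property that fails already for fully-ordered lattices [7]. Daviaud and Johnson [6] study the limits of learning over semirings when hypotheses are built from the Hankel matrix. Our lower bounds do not restrict how hypotheses are built. They use the certificate method of [10,11], and the exponential bound borrows the use of string equality from Angluin's approximate fingerprints [2]. Her bound for DFAs disappears once membership queries are allowed. Here the lattice makes value queries uninformative as well.

Sec.3 studies residuals over an arbitrary lattice, and Sec.4 derives the learner. Sec.5 proves the query lower bounds, and Sec.6 proves that the factor $w$ is optimal. Sec.7 lists open problems.

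## 2 Preliminaries

**Lattices.** We write $[k]=\{1,\dots,k\}$, and logarithms are binary. A lattice $\mathcal L$ is assumed to have a top $\top$ and a bottom $\bot$. It need not be finite or distributive. Its *width* is the supremum of the sizes of its antichains. A set $\{a_1,\dots,a_k\}$ is *irredundant* if $\bigwedge_{j\ne i}a_j\not\le a_i$ for every $i$, where the empty meet is $\top$. The *breadth* of $\mathcal L$ is the supremum of the sizes of its irredundant sets. An *embedding* is an injective map $\iota$ between lattices that preserves binary meets. It satisfies $a\le b$ iff $\iota(a)\le\iota(b)$.

**Lattice Automata.** An LDFA $\mathcal A$ over $\mathcal L$ consists of a finite alphabet $\Sigma$, a finite set of states $Q$, an initial state $q_0$, and maps $\delta:Q\times\Sigma\to Q$, $\eta:Q\times\Sigma\to\mathcal L$ and $F:Q\to\mathcal L$. We call the values of $\eta$ *labels*, and put $|\mathcal A|=|Q|$. Let $\mathcal A_q(u)$ be the meet of the labels on the run on $u$ from $q$ and of the value of $F$ at its last state. The *series* of $\mathcal A$ is $[\![\mathcal A]\!]=\mathcal A_{q_0}$. The *traversal value* $\mathit{trvl}(u)$ is the meet of the labels alone, on the run from $q_0$. If $u$ leads to $q$, then
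$$[\![\mathcal A]\!](uz)=\mathit{trvl}(u)\wedge\mathcal A_q(z).\tag{1}$$
We write $\mathit{size}(f)$ for the least number of states of an LDFA with series $f$. The *residuals* of $f$ are the series $f_u:z\mapsto f(uz)$.

*Example 1.* Let $\mathcal L=2^{\{1,2\}}$. Let $f(\epsilon)=\emptyset$, and let $f(az)=\{1\}$ and $f(bz)=\{2\}$ for all $z\in\{a,b\}^*$. There are three residuals, but two states suffice: send $a$ and $b$, with labels $\{1\}$ and $\{2\}$, to one state whose series is constantly $\top$. This series is not a residual of $f$.

**Learning.** A learner for a target $f$ may ask a *value query* (VQ) for $f(u)$. It may also ask an *equivalence query* (EQ) with an LDFA over $\mathcal L$, which is answered by "yes" or by a word on which the LDFA differs from $f$. It must output an LDFA for $f$. The learner is *polynomial* if at every point its running time is polynomial in $\mathit{size}(f)$, $|\Sigma|$ and the length of the longest counterexample so far. Meets, joins and equality tests have unit cost.

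A polynomial learner *learns within factor $\rho$* if its output has at most $\rho\cdot\mathit{size}(f)$ states and all its hypotheses have size polynomial in $\mathit{size}(f)$ and $|\Sigma|$. The last condition prevents a learner from buying time by provoking long counterexamples.

All our lower bounds on the number of states come from the following observation.

**Lemma 2.** *If $u,u'$ lead an LDFA with series $f$ to the same state, then $f(uz)\ge f(u'z)\wedge f(uz')$ for all $z,z'$.*

*Proof.* Let $q$ be that state. By (1), $\mathcal A_q(z)\ge f(u'z)$ and $\mathit{trvl}(u)\ge f(uz')$. Apply (1) to $uz$. □

**Claim 3.** *The lattice $2^{[k]}$ embeds in every lattice of breadth at least $k$.*

*Proof.* Take an irredundant set $\{a_1,\dots,a_k\}$ and put $\iota(S)=\bigwedge_{i\notin S}a_i$. This map preserves meets. It is injective since $\iota(S)\le a_i$ iff $i\notin S$. □

## 3 Residuals over an Arbitrary Lattice

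Throughout this section $f$ is the series of an LDFA $\mathcal A$ with $n=\mathit{size}(f)$ states.

### 3.1 Counting residuals

**Lemma 4.** *If $\mathcal L$ has breadth $d$, then $f$ has at most $n(n|\Sigma|+1)^d$ residuals. If $\mathcal L$ has width $w$, then $f$ has at most $wn(n|\Sigma|+1)$ residuals.*

*Proof.* Let $V$ be the finite set of meets of sets of labels of $\mathcal A$. By (1) there are at most $n|V|$ residuals. There are at most $n|\Sigma|$ labels, and a smallest set of labels with a given meet is irredundant. This gives the first bound.

Every $v\in V$ is the meet of the labels above it. So if $v<v'$ in $V$, strictly more labels lie above $v$ than above $v'$. The elements with a given number of labels above them thus form an antichain, which gives the second bound. □

### 3.2 The automaton of maximal residuals

The next definition extends the row potential of [7] to partial orders. It is a form of weight pushing [14].

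**Definition 5 (Potential, $\sqsubseteq$).** *The potential $\mathit{pot}(g)$ of a residual $g$ is the join of its finitely many values. For residuals $g,h$ we write $g\sqsubseteq h$ if $g=a\wedge h$ pointwise for some $a\in\mathcal L$.*

**Claim 6.** *The relation $\sqsubseteq$ is a partial order, and $g\sqsubseteq h$ iff $g=\mathit{pot}(g)\wedge h$. The residual $f$ is maximal.*

*Proof.* Reflexivity and transitivity are immediate. Antisymmetry holds since $g\sqsubseteq h$ implies $g\le h$ pointwise. If $g=a\wedge h$, then $\mathit{pot}(g)\le a$, so $g\le\mathit{pot}(g)\wedge h\le a\wedge h=g$. Finally, every value of $f_u$ is a value of $f$, so $\mathit{pot}(f)\wedge f_u=f_u$. Hence $f\sqsubseteq f_u$ implies $f=f_u$. □

**Definition 7 (The LDFA $\mathcal M_f$).** *The states of $\mathcal M_f$ are the maximal residuals, and the initial state is $f$. For a state $h$ and a letter $\sigma$, let $\delta(h,\sigma)$ be any maximal residual $h'\sqsupseteq h_\sigma$. Let $\eta(h,\sigma)=\mathit{pot}(h_\sigma)$ and $F(h)=h(\epsilon)$.*

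**Theorem 8.** *The series of $\mathcal M_f$ is $f$. If $\mathcal L$ has width $w$, then $|\mathcal M_f|\le wn$.*

*Proof.* By induction on $|z|$, the value of $z$ from state $h$ is $h(z)$. The step is $\mathit{pot}(h_\sigma)\wedge h'(z)=h_\sigma(z)=h(\sigma z)$, by Claim 6.

By (1), each maximal residual can be written as $t\wedge\mathcal A_q$. Fix one such pair $(t,q)$ for each. If $t\le t'$, then $t\wedge\mathcal A_q\sqsubseteq t'\wedge\mathcal A_q$. So distinct maximal residuals with the same $q$ have incomparable values $t$, and there are at most $w$ of them. □

## 4 The Learning Algorithm

The algorithm starts from the extension of $\mathbf L^*$ to Moore machines described in [7]. Its table holds lattice values, and two rows are identified when they are equal. A Moore machine is an LDFA whose labels are all $\top$, so its hypotheses are legal.

**Algorithm 1**

1. Run $\mathbf L^*$ to obtain the Moore machine whose states are the residuals of $f$.
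2. For each state $g$, compute $\mathit{pot}(g)$ by joining the values of the states reachable from $g$.
3. Decide $g\sqsubseteq h$ by testing $g'(\epsilon)=\mathit{pot}(g)\wedge h'(\epsilon)$ on all pairs $(g',h')$ reachable from $(g,h)$ by a common word.
4. Return $\mathcal M_f$.

**Theorem 9.** *Over a lattice of finite breadth, Alg.1 is a polynomial learner. Over a lattice of finite width $w$, it learns within factor $w$, in time polynomial also in $w$.*

*Proof.* If $f$ has $r$ residuals, the hypotheses of $\mathbf L^*$ have at most $r$ states. Its time is polynomial in $r$, $|\Sigma|$ and the counterexample length [1]. Steps 2–4 are polynomial in $r$ and $|\Sigma|$, and are correct by Claim 6. Apply Lemma 4 and Thm.8. □

## 5 Learnability Is Determined by the Breadth

### 5.1 Decoys

In this section $\Sigma=\{0,1\}$, and learners may be randomized and computationally unbounded. A learner *proposes* an LDFA when it submits it in an EQ or outputs it.

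**Definition 10 (Hard lattice).** *The lattice $\mathcal L$ is $(n,M)$-hard if for every learner there are a target of size at most $n$ and a teacher for which the following holds with probability at least $1-1/M$. Until the learner asks $M$ queries or proposes an LDFA with at least $M$ states, it outputs no correct LDFA and receives no counterexample longer than $n$.*

To prove hardness, we answer the learner according to a series that has no small LDFA, although any small set of its values is explained by one.

**Definition 11 (Decoy).** *A series $g$ over a finite lattice $\mathcal K$ is an $(n,M)$-decoy, for an integer $M$, if the following hold for some $\ell\le n$.*

- *(D1) There is a random LDFA $\mathcal A$ over $\mathcal K$, with at most $n$ states, such that $\Pr[[\![\mathcal A]\!](u)\ne g(u)]\le M^{-2}$ for every word $u$.*
- *(D2) For every embedding $\iota:\mathcal K\to\mathcal L$, every LDFA over $\mathcal L$ that agrees with $\iota\circ g$ on $\{0,1\}^\ell$ has at least $M$ states.*

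**Lemma 12.** *If $\mathcal K$ has an $(n,M)$-decoy and embeds in $\mathcal L$, then $\mathcal L$ is $(n,M)$-hard.*

*Proof.* For each LDFA $\mathcal H$ with $|\mathcal H|<M$, (D2) gives a word $u_{\mathcal H}$ of length $\ell$ on which $\mathcal H$ differs from $\iota\circ g$. Fix the learner's coins. Simulate it, answering VQs by $\iota\circ g$ and answering EQ$(\mathcal H)$ by $u_{\mathcal H}$. Stop at its output, at its $M$-th query, or at a proposal with at least $M$ states. Let $W$ consist of the words of the answered VQs and the words $u_{\mathcal H}$ of the small proposals, including the output. Then $|W|\le M$.

Draw $\mathcal A$ as in (D1). Applying $\iota$ to its labels and state values gives an LDFA for the target $\iota\circ[\![\mathcal A]\!]$. Let the teacher return $u_{\mathcal H}$ whenever this is a valid counterexample, and any valid answer otherwise. With probability at least $1-1/M$, the target agrees with $\iota\circ g$ on $W$. In that event the real run follows the simulation, and every small proposal in it is wrong. Averaging over the coins gives one target that works. □

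In both constructions below, the elements of $\mathcal K$ are sets and its meet is intersection. Let $\mathcal H$ agree with $\iota\circ g$ on $\{0,1\}^\ell$. If $u,u'$ lead $\mathcal H$ to the same state, then by Lemma 2,
$$g(uz)\supseteq g(u'z)\cap g(uz')\quad\text{whenever these three words have length }\ell.\tag{2}$$

### 5.2 An exponential lower bound

Let $\mathcal C_d$ be the lattice of the subcubes of $\{0,1\}^d$ together with $\emptyset$. A subcube is defined by equations that fix some coordinates. Reading the same equations over a field embeds $\mathcal C_d$ in the affine subspaces of dimension-$d$ space. In the same way it embeds in the boxes and in the convex polyhedra of $\mathbb Q^d$. In each case the empty set is included.

**Theorem 13.** *For every $t\ge1$, every lattice in which $\mathcal C_{12t^3}$ embeds is $(O(t^5),2^t)$-hard.*

*Proof.* We construct a decoy with $M=2^t$. Let $s=6t^2$ and $T=3t$. Write a point of $\{0,1\}^{12t^3}$ as $p=(x_1,y_1,\dots,x_t,y_t)$ with $x_j,y_j\in\{0,1\}^s$. Let
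$$\mathit{code}(p)=(x_1y_1)^T(x_2y_2)^T\cdots(x_ty_t)^T,$$
and let $j(p)$ be the least $j$ with $x_j=y_j$, if there is one. For $z,z'\in\{0,1\}^t$ put
$$g(\mathit{code}(p)\,z\,z')=\{p\}\quad\text{if }j(p)\text{ exists and }z_{j(p)}=z'_{j(p)}.$$
On all other words $g$ is $\emptyset$. Let $\ell=36t^4+2t$.

*(D1).* Choose $r_1,\dots,r_T\in\{0,1\}^s$ uniformly and independently. The automaton keeps its position in the input, up to $\ell+1$. When it reads the bit $\gamma$ at a position reserved for the $i$-th coordinate of $p$, the label is the subcube $\{p:p_i=\gamma\}$. All other labels are $\top$. After $36t^4$ letters, the traversal value is $\{p\}$ if the prefix is $\mathit{code}(p)$, and $\emptyset$ if the prefix is not a code.

While reading the $\tau$-th copy of $x_jy_j$, the automaton computes $\langle r_\tau,x_j\oplus y_j\rangle\bmod2$. It stores the first $j$ for which all $T$ results are zero, and later compares $z_j$ with $z'_j$. A state has value $\top$ if its position is $\ell$, an index was stored, and the comparison succeeded. Other states have value $\emptyset$.

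A state consists of a position, an index and $O(1)$ bits, so there are $O(t^5)$ states. The automaton errs on a word only if some pair $x_j\ne y_j$ passes all $T$ tests. This has probability at most $t2^{-3t}\le M^{-2}$.

*(D2).* Suppose $\mathcal H$ agrees with $\iota\circ g$ on $\{0,1\}^\ell$ and $|\mathcal H|<2^t$. We use crossing sequences [12]. Fix a state $q$. For $x\in\{0,1\}^s$, record the $2T$ states reached after each copy of $x$ in the run on $(xx)^T$ from $q$. Since $|\mathcal H|^{2T}<2^s$, some $x\ne y$ have the same record. Both $x$ and $y$ then lead from $q$ to the first recorded state, and from each recorded state to the next. So $(xx)^T$ and $(xy)^T$ lead from $q$ to the same state.

Apply this $t$ times in succession, starting at the initial state, to get pairs $x_j\ne y_j$ for $j\in[t]$. Let $p^j$ be the point whose $j$-th pair is $(x_j,x_j)$ and whose $i$-th pair is $(x_i,y_i)$ for $i\ne j$. Then $j(p^j)=j$, and all the words $\mathit{code}(p^j)$ lead to one state $q^*$.

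Two distinct words $z,\tilde z\in\{0,1\}^t$ lead from $q^*$ to the same state. Choose $j$ with $z_j\ne\tilde z_j$, and let $u=\mathit{code}(p^j)\tilde z$ and $u'=\mathit{code}(p^j)z$. Then $g(u'z)=g(u\tilde z)=\{p^j\}$ while $g(uz)=\emptyset$. This contradicts (2). The theorem now follows from Lemma 12. □

**Theorem 14.** *LDFAs over $\mathcal L$ have a polynomial learner if and only if $\mathcal L$ has finite breadth. If the breadth is infinite, then $\mathcal L$ is $(n,2^{\Omega(n^{1/5})})$-hard for all large $n$.*

*Proof.* For finite breadth use Thm.9. The lattice $\mathcal C_d$ embeds in the power set of $\{0,1\}^d$. So by Claim 3, every $\mathcal C_d$ embeds in a lattice of infinite breadth, and Thm.13 applies for all $t$. Asking $M$ queries or writing $M$ states takes at least $M$ steps, so no learner is polynomial. □

### 5.3 Small power-set lattices

For the lattice $2^{[k]}$, the argument above needs $k$ superpolynomial in $n$. It thus leaves room for a learner that is polynomial in $n$ and $k$ together. A second decoy rules this out.

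**Lemma 15.** *For every sufficiently large even $c$ and every $B\ge c$, the lattice $2^{[k]}$ with $k=Bc^42^{c^2}$ has a $(c^{3cB},\,2^{c^2B/2})$-decoy.*

*Proof.* Let $b=c^2$, $m=b2^b$ and $M=2^{bB/2}$. Identify $[k]$ with $[B]\times[m]\times[b]$. A word is *well-formed* if it has the form $xyzz'$, where:

- $x$ lists elements $x_1,\dots,x_B\in[m]$, each written as an $m$-bit block with a single 1;
- $y$ lists $b$-element sets $Y_1,\dots,Y_B\subseteq[m]$, each written as its $m$-bit characteristic vector;
- $z,z'\in\{0,1\}^{[B]\times[b]}$.

Such words have length $\ell=2Bm+2Bb$. Let $y_{\beta,j}$ be the $j$-th smallest element of $Y_\beta$. Define
$$g(xyzz')=\{(\beta,i,j):\ x_\beta=i=y_{\beta,j}\ \text{ and }\ z_{\beta,j}=z'_{\beta,j}\},$$
and let $g$ be $\emptyset$ on all other words.

*(D1).* Let $H=4^c$ and $R=(c+1)B$. Choose a function $h:[B]\times[m]\to[H]$ uniformly. The automaton keeps its position and the number of ones in the current $m$-bit block. It moves to a sink when the format is violated. States at position $\ell$ have value $\top$, and all others, including the sink, have value $\emptyset$. To *delete* a set means to use its complement as the label. Unspecified labels are $\top$. The automaton works as follows.

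1. On reading $x_\beta$, it deletes all $(\beta,i,j)$ with $i\ne x_\beta$, and stores $h(\beta,x_\beta)$.
2. On reading $y_{\beta,j}$, it deletes all $(\beta,i,j)$ with $i\ne y_{\beta,j}$. If $h(\beta,y_{\beta,j})=h(\beta,x_\beta)$, it adds $(\beta,j)$ to a stored set $J$. If $|J|$ exceeds $R$, it moves to the sink.
3. It stores the bits $z_{\beta,j}$ for $(\beta,j)\in J$.
4. If $(\beta,j)\in J$ and $z'_{\beta,j}\ne z_{\beta,j}$, it deletes $\{\beta\}\times[m]\times\{j\}$.

A triple that survives the first two steps has $x_\beta=i=y_{\beta,j}$, and hence $(\beta,j)\in J$. So the automaton is correct unless $|J|$ exceeds $R$.

Fix a well-formed word. At most $B$ pairs $(\beta,j)$ have $y_{\beta,j}=x_\beta$. Each of the other pairs passes the test in step 2 independently with probability $1/H$. An error requires $cB$ of them to pass, so its probability is at most $2^{bB}H^{-cB}=2^{-bB}=M^{-2}$.

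The number of choices for $J$ together with its stored bits is
$$\sum_{i\le R}\binom{Bb}{i}2^i\le(2b)^R(1+1/b)^{Bb}\le(2b)^Re^B.$$
So there are at most $1+(\ell+1)(b+1)H^B(2b)^Re^B$ states. Since $B\ge c$, the logarithm of this number is $2cB\log c+O(cB)$. For large $c$ the number is at most $c^{3cB}$, and so is $\ell$.

*(D2).* Let $\mathcal H$ agree with $\iota\circ g$ on $\{0,1\}^\ell$. Some state $q$ is reached by a set $X$ of at least $m^B/|\mathcal H|$ prefixes $x$. Let $X_\beta=\{x_\beta:x\in X\}$. Call $\beta$ *heavy* if $|X_\beta|\ge b$, and let $t$ be the number of heavy indices. Then $|X|\le m^tb^{B-t}$, so
$$|\mathcal H|\ge(m/b)^{B-t}=2^{b(B-t)}.$$

Choose $y$ with $Y_\beta\subseteq X_\beta$ for all heavy $\beta$. Consider the $2^{bt}$ vectors $z$ with $z_{\beta,j}=0$ whenever $\beta$ is not heavy. Let $z,\tilde z$ be two of them that differ at $(\beta,j)$. There is an $x\in X$ with $x_\beta=y_{\beta,j}$. The triple $(\beta,x_\beta,j)$ lies in $g(xyzz)$ and in $g(xy\tilde z\tilde z)$, but not in $g(xy\tilde zz)$. By (2), $yz$ and $y\tilde z$ lead from $q$ to different states. Hence $|\mathcal H|\ge2^{bt}$. Multiplying the two bounds gives $|\mathcal H|\ge M$. □

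**Theorem 16.** *(i) The lattice $2^{[n]}$ is $(n,\,n^{(\log n)^{1/2-o(1)}})$-hard. (ii) For every $\alpha>0$ there is a constant $\kappa$ such that, for all large $n$, every lattice of breadth at least $\kappa\log n$ is $(n,n^\alpha)$-hard.*

*Proof.* Hardness is preserved when $n$ is increased or $M$ is decreased. We combine Claim 3 with Lemmas 12 and 15.

For (i), let $B=c$ be the largest even number with $c^{3c^2}\le n$. Then $k=c^52^{c^2}\le n$, $c=(\log n)^{1/2-o(1)}$, and $M=2^{c^3/2}$.

For (ii), fix a large even $c$ with $c/(6\log c)\ge2\alpha$, and let $B=\lfloor\log n/(3c\log c)\rfloor$. For large $n$ we have $B\ge c$ and $\sqrt n\le c^{3cB}\le n$. Thus $M=(c^{3cB})^{c/(6\log c)}\ge n^\alpha$, while $k\le c^42^{c^2}\log n$. □

The threshold $\log n$ is sharp. A series of size $n$ over $2^{[k]}$ has at most $n2^k$ residuals, so Alg.1 is polynomial for $k=O(\log n)$. For larger $k$, the obstacle is the determinism of the hypotheses. This follows from the familiar splitting of a lattice-valued problem into Boolean ones [4,13].

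**Claim 17.** *LDFAs of size $n$ over $2^{[k]}$ can be learned in time polynomial in $n$, $k$, $|\Sigma|$ and the counterexample length, if hypotheses may be non-deterministic lattice automata, which take the join over all runs.*

*Proof.* The language $\{u:i\in f(u)\}$ has a DFA with $n+1$ states, obtained by redirecting to a sink the transitions whose label omits $i$. Run one copy of $\mathbf L^*$ for each $i$. Submit the disjoint union of their hypotheses, with value $\{i\}$ on the accepting states of the $i$-th DFA and $\emptyset$ on the rest. A counterexample refutes at least one copy, and a VQ identifies it. □

## 6 The Best Factor Is the Width

**Theorem 18.** *Let $\mathcal L$ contain an antichain $a_1,\dots,a_w$ with $w\ge2$, and let $\varepsilon>0$. Given an integer $n$ and an LDFA on the alphabet $\{0,1\}$ that uses only the values $a_1,\dots,a_w,\top$, it is NP-hard to distinguish whether its series has size at most $n$ or more than $(w-\varepsilon)n$ over $\mathcal L$.*

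We use Håstad's theorem [9] in the following form. Fix a prime $p$. Given $m$ linear equations over $\mathbb Z_p$, each in three variables, it is NP-hard to distinguish whether some assignment satisfies at least $(1-1/p)m$ equations or every assignment satisfies at most $2m/p$.

The idea of the reduction is this. Once the traversal value is $a_i$, a further label $a_i$ has no effect, while any other $a_k$ lowers the value. We report the $k$-th coordinate of a hidden vector through the label $a_k$. A word of value $a_i$ then sees every coordinate except the $i$-th, like a player in the number-on-the-forehead model [5]. Players can share states, but sharing commits the automaton to the sum of the vector. These sums will encode an assignment.

### 6.1 The construction

The integer $K$ and the prime $p$ are constants, chosen at the end. Let $G=\mathbb Z_p^2$ and $N=|G|^{w-1}$. For $x\in G^w$ let $\mathit{sum}(x)=\sum_ix_i$, and let $x_{-i}$ be $x$ without its $i$-th coordinate.

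**Nodes.** Each equation $e$ has $K$ *main nodes*. For each variable $v$ of $e$ there is also a *side node* $(e,v)$, which we call a side node of $v$. Fix an affine bijection $s_e$ from $G$ onto the solutions of $e$. Let $s_{e,v}(c)$ be the value of $v$ in the solution $s_e(c)$.

**Operations.** A *configuration* is a pair $(\nu,x)$ of a node and a vector $x\in G^w$. Each operation belongs to one node $\nu$. At any other node it changes nothing and has label $\top$. At $\nu$ the operations act as follows.

- For $d\in G^w$ with $\mathit{sum}(d)=0$, $\mathit{shift}(\nu,d)$ replaces $x$ by $x+d$. Its label is $\top$.
- For $k\in[w]$ and $\gamma\in G$, $\mathit{test}(\nu,k,\gamma)$ changes nothing. Its label is $a_k$ if $x_k=\gamma$, and $\top$ otherwise.
- Let $\nu$ be a main node of $e$, let $v$ be a variable of $e$, and let $\nu'$ be any side node of $v$. Write $(s_{e,v}(c),0)=\lambda(c)+\mu$ with $\lambda:G\to G$ linear. Then $\mathit{move}(\nu,\nu')$ leads to $(\nu',(\lambda(x_1)+\mu,\lambda(x_2),\dots,\lambda(x_w)))$. Its label is $\top$.

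We will use three properties. Every operation updates each coordinate of $x$ separately. Shifts preserve the sum, and for any $i$ they can change $x_{-i}$ to any value. A move changes the sum from $c$ to $(s_{e,v}(c),0)$.

**Two letters.** Choose a set $S$ of natural numbers, twice as many as there are operations, such that the differences of ordered pairs of distinct elements are all different. A greedy choice keeps $\max S$ polynomial. Let $D=2\max S+1$, so that these differences are also different modulo $D$. Give each operation two *positions* in $S$, with no position used twice.

The LDFA $\mathcal B$ has a state $(\nu,j,x)$ for each configuration $(\nu,x)$ and each *pointer* $j\in\mathbb Z_D$. The letter 0 increments the pointer, with label $\top$. The letter 1 keeps the pointer and applies the operation at position $j$. If $j\notin S$, it does nothing and has label $\top$.

In addition, $\mathcal B$ has $wKm$ *entry states* $(i,\nu)$, for $i\in[w]$ and $\nu$ a main node. One of them is initial. The letter 0 moves through them in a cycle, with label $\top$. The letter 1 leads from $(i,\nu)$ to $(\nu,0,\mathbf 0)$ with label $a_i$. All state values are $\top$.

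The automaton $\mathcal B$ is computable in polynomial time. Let $f=[\![\mathcal B]\!]$ and $U=KmDN$.

If $j+t$ is a position of the operation $o$, with $0\le t<D$, then from pointer $j$ the word $0^t10^{D-t}$ *executes* $o$ and restores the pointer.

**Claim 19.** *Let $o$ be an operation of $\nu$, and let $(\nu',j')\ne(\nu,j)$. Some word executes $o$ from pointer $j$, and leads every state $(\nu',j',x')$ back to itself with all labels $\top$.*

*Proof.* If $j'=j$ then $\nu'\ne\nu$, and $o$ does nothing at $\nu'$. Otherwise let $\Delta=j'-j\ne0$. At most one element of $S$ stays in $S$ when $\Delta$ is added modulo $D$. So one of the two positions $j+t$ of $o$ has $j'+t\notin S$. □

### 6.2 Nearly satisfiable systems

**Lemma 20.** *If an assignment $\pi$ satisfies at least $(1-1/p)m$ equations, then $\mathit{size}(f)\le(1+3/K+2w/p)U$.*

*Proof.* Call the main nodes of unsatisfied equations *bad*, and all other nodes *good*. We give each node an element $c_\nu\in G$. For a side node of $v$, let $c_\nu=(\pi(v),0)$. For a good main node of $e$, let $s_e(c_\nu)$ be the restriction of $\pi$ to $e$. For a bad node, let $c_\nu=0$.

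The LDFA $\mathcal A$ keeps the entry states of $\mathcal B$ and the states $(\nu,j,x)$ with $\mathit{sum}(x)=c_\nu$. At a bad node it has $w$ copies of these states, indexed by $i\in[w]$. Its labels, state values and transitions are those of $\mathcal B$, with the following conventions.

- Transitions within a bad node stay in the same copy, and the entry state $(i,\nu)$ of a bad node leads to copy $i$.
- On reading 1 in an entry state $(i,\nu)$, and on a move out of copy $i$ of a bad node, the $i$-th coordinate of the new vector is changed to give the required sum.

All other transitions already respect the required sums. For moves out of good nodes this follows from the choice of $c_\nu$.

Consider a word that leaves the entry cycle at $(i,\nu)$. From then on, the runs of $\mathcal A$ and $\mathcal B$ have the same node, the same pointer and the same $x_{-i}$, because coordinates are updated separately. Their labels can differ only at tests of coordinate $i$. There each label is $a_i$ or $\top$, and both runs have already seen $a_i$. Hence $[\![\mathcal A]\!]=f$. Finally,
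$$|\mathcal A|\le wKm+DN\,(Km+3m+wKm/p)\le(1+3/K+2w/p)\,U.\qquad\square$$

### 6.3 Far from satisfiable systems

Let $\mathcal A$ be any LDFA over $\mathcal L$ with series $f$. An *$i$-word* is a word $u$ with $f(u)=a_i$. Since $a_i\ne\top$, it leads $\mathcal B$ to a state $(\nu,j,x)$. Its *$i$-view* is $(\nu,j,x_{-i})$. A state of $\mathcal A$ *carries* an $i$-view if some $i$-word with that view leads $\mathcal A$ to it.

Each of the $DN$ possible $i$-views at a main node $\nu$ is carried by some state. To obtain it, enter through $(i,\nu)$, execute a shift, and advance the pointer.

**Claim 21.** *For each $i$, a state of $\mathcal A$ carries at most one $i$-view.*

*Proof.* Let the $i$-words $u,u'$ lead $\mathcal B$ to $(\nu,j,x)$ and $(\nu',j',x')$, and suppose their views differ. If $(\nu,j)=(\nu',j')$, choose $k\ne i$ with $x_k\ne x'_k$, and let $z$ execute $\mathit{test}(\nu,k,x_k)$. Otherwise choose any $k\ne i$, and let $z$ execute $\mathit{test}(\nu,k,x_k)$ as in Claim 19. In both cases $f(uz)=a_i\wedge a_k<a_i$, while $f(u'z)=f(u)=a_i$. By Lemma 2, $u$ and $u'$ lead $\mathcal A$ to different states. □

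**Lemma 22.** *If every assignment satisfies at most $2m/p$ equations, then $|\mathcal A|\ge(1-\theta)wU$, where $\theta=w^2(wK+w+2)p^{-1/4}$.*

*Proof.* We may assume $|\mathcal A|\le wU$. Fix $i\ne k$. An $i$-view and a $k$-view form a *joined pair* if some state carries both. By Claim 21 there are at most $wU$ joined pairs.

A joined pair is witnessed by an $i$-word and a $k$-word that lead $\mathcal A$ to one state. Appending the same suffix to both gives another joined pair, provided both runs of $\mathcal B$ see only the label $\top$ on the suffix.

Call a main node *shared* if some $i$-view at it belongs to a joined pair. We bound the number of shared nodes. A joined pair is *aligned* if its two views have the same node and the same pointer.

*Pairs that are not aligned.* Suppose such a pair has its $i$-view at $\nu$. By Claim 19 we can shift either view while leaving the other fixed. We can then advance both pointers together. This yields $DN^2$ joined pairs whose $i$-view is at $\nu$. So the number of such nodes $\nu$ is at most
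$$wU/(DN^2)=wKm/N\le wKm\,p^{-1/4}.\tag{3}$$

*Aligned pairs.* Let $(\nu,j,x_{-i})$ and $(\nu,j,x'_{-k})$ be joined. Complete $x_{-i}$ to a vector $\hat x\in G^w$ by putting $\hat x_i=x'_i$, which is part of the $k$-view. The *color* of the pair is $\mathit{sum}(\hat x)$. Let $\Lambda(\nu)$ be the set of colors of aligned pairs at $\nu$.

Since coordinates are updated separately, executing a shift or a move on both views acts on $\hat x$ as it does on any vector. Shifts and pointer advances preserve the color, and take the $i$-view through all its $DN$ values at $\nu$. Hence
$$\sum_\nu|\Lambda(\nu)|\le wU/(DN)=wKm.\tag{4}$$

For a variable $v$, let $\Lambda(v)$ be the set of $t\in\mathbb Z_p$ such that $(t,0)\in\Lambda(\nu')$ for every side node $\nu'$ of $v$. Call an equation $e$ *active* if $\Lambda(\nu)\ne\emptyset$ for some main node $\nu$ of $e$. If $c\in\Lambda(\nu)$, the moves out of $\nu$ show that $s_{e,v}(c)\in\Lambda(v)$ for all three variables $v$ of $e$. So an active equation has a solution in which each variable takes a value from its set $\Lambda(v)$.

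Let $L_e=\sum_{v\in e}|\Lambda(v)|$. Since $|\Lambda(v)|\le|\Lambda((e,v))|$, (4) gives $\sum_eL_e\le wKm$. Thus at most $wKm\,p^{-1/4}$ equations have $L_e>p^{1/4}$.

Now give each variable $v$ an independent uniform value from $\Lambda(v)$, or the value 0 if this set is empty. An active equation with $L_e\le p^{1/4}$ is satisfied with probability at least $p^{-3/4}$. No assignment satisfies more than $2m/p$ equations, so there are at most $2m\,p^{-1/4}$ such equations. Altogether at most $(wK+2)m\,p^{-1/4}$ equations are active, and each has $K$ main nodes.

*Counting states.* Together with (3), at most $(wK+w+2)p^{-1/4}Km$ main nodes are shared for the given $i,k$. So at least $(1-\theta)Km$ main nodes are shared for no ordered pair $i\ne k$. Take an $i$-view at such a node, and a state that carries it. This state carries no $k$-view with $k\ne i$, and by Claim 21 no other $i$-view. Each such node therefore accounts for $wDN$ states of its own, and $|\mathcal A|\ge(1-\theta)wU$. □

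*Proof of Thm.18.* Choose $K$, and then $p$, so large that $(1-\theta)w>(w-\varepsilon)(1+3/K+2w/p)$. Output $\mathcal B$ and $n=\lfloor(1+3/K+2w/p)U\rfloor$, and apply Lemmas 20 and 22. □

**Corollary 23.** *Let $\mathcal L$ be a fixed finite lattice of width $w$.*

1. *LDFAs over $\mathcal L$ can be learned within factor $w$, and minimized within factor $w$ in polynomial time.*
2. *Unless P = NP, neither is possible within a smaller constant factor, even on two letters.*
3. *Deciding whether an LDFA over $\mathcal L$ has an equivalent one with a given number of states is in P if $\mathcal L$ is fully ordered, and is NP-complete otherwise.*

*Proof.* Two LDFAs $\mathcal B$ and $\mathcal H$ can be compared by a search over tuples consisting of a state and a traversal value of each. This takes polynomial time. If they differ, it finds a counterexample of length at most $|\mathcal L|^2|\mathcal B||\mathcal H|$. So a teacher for a given LDFA can be simulated, and a learner within factor $\rho$ yields a polynomial-time minimizer within factor $\rho$. Items 1 and 2 now follow from Thm.9 and Thm.18, item 2 being trivial for $w=1$. The same search puts the problem of item 3 in NP. It is in P for $w=1$ by item 1, as was known from [8], and NP-hard for $w\ge2$ by Thm.18. □

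## 7 Conclusions

The breadth of a lattice decides whether its deterministic automata are polynomially learnable. For a finite lattice, the width is the exact price in states of learning or minimizing in polynomial time. Thus, unless P = NP, the fully-ordered lattices treated in [7,8] are the only finite lattices over which minimal automata can be found efficiently.

Two quantitative questions remain open. For $2^{[n]}$ our lower bound is quasi-polynomial, and we do not know whether quasi-polynomially many queries of quasi-polynomial size suffice. For breadth $d$, the running time of Alg.1 has exponent $O(d)$, and we do not know whether an exponent linear in $d$ is necessary.
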